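# Incentivizing Exploration with Few Offers: Tight Regret Bounds for Heterogeneous Agents

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In this paper, we determine how much regret a principal must accept when she can subsidize only a few arms at a time. We work in the model of *Incentivizing Exploration with Heterogeneous Utilities* [1]. Each of $N$ arms has an unknown vector of $m$ attributes. Myopic agents with private linear preferences compare the arms using averages of past observations, together with any payments on offer. Both algorithms in [1] offer a payment on at most one arm at each time. We ask how far any strategy of this form can be improved and, more generally, what can be achieved with $k$ simultaneous offers.

The question arises whenever a platform lists many items but can promote only a few to each visitor. If all visitors have the same known preferences, one offer is enough. The principal can then buy any pull she wants, and so obtain the usual $O(\sqrt{NT})$ regret over $T$ steps [4]. Private preferences create a dilemma. A small coupon attracts only visitors who nearly prefer the item already, so it collects reviews slowly. A large coupon collects them quickly, but from visitors whom the item suits badly.

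We find the cost of this dilemma up to constant factors. Suppose that attributes and preferences lie in the unit ball, and that the noise is standard Gaussian. Fix $m\ge2$ and any preference distribution with a bounded density on the ball or on the sphere. For all $2\le N\le T$ and $1\le k\le N$, we prove that the best worst-case regret with $k$ offers has order

$$
\Phi_m(N,T,k)=\max\left\{\sqrt{NT},\ \min\left\{\frac{N^{\frac{m+1}{3m+1}}\,T^{\frac{2m}{3m+1}}}{k^{\frac{2}{3m+1}}},\ N\sqrt{\frac Tk}\right\}\right\}. \tag{1}
$$

The worst case is over attribute vectors, and the constants depend only on $m$ and the distribution. The lower bound allows unlimited payments, while the matching algorithm pays $O(\Phi_m)$.

For example, take one offer and preferences uniform on the circle, as in Section 4 of [1]. The rate is $N^{3/7}T^{4/7}$ for $N\le T\le N^8$, and $N\sqrt T$ afterwards. As $m$ grows, the intermediate exponent of $T$ approaches $2/3$. To recover the rate $\sqrt{NT}$, order $\min\{N,(T/N)^{(m-1)/4}\}$ offers are necessary and sufficient. Thus heterogeneity, which provides free exploration on the fixed instances studied in [1], makes the worst case polynomially harder for single-offer strategies.

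We also study the constant-regret setting of [1], where every agent's best arm wins by at least $\Delta$ and every arm is best for a fraction at least $p$ of the agents. There, [1] states an $O(N^2)$ bound whose constant depends on the instance. For $k$ at most a small constant times $N$, and for small $\Delta$, we construct instances with $p=1/N$ on which every $k$-offer strategy eventually incurs regret $\Omega(N^2/(k\Delta))$. This holds even if the principal knows the attributes. An algorithm that knows $\Delta$ matches the bound up to one logarithm, which does not involve $T$. On these instances, paying for one arm at a time loses a factor of nearly $N$.

We divide the related literature according to whether payments are used. With payments, [12] and [16] study agents who all rank the arms alike, so that one offer suffices. In the model used here, [10] proves regret $O(Ne^{2/p}+N\log^3T)$ with payments $O(N^2e^{2/p})$, and gives bounds polynomial in $N$ and $1/p$ when $p$ is known or preferences are discrete. These bounds depend on the instance, so they are consistent with (1). The algorithm of [3] uses scalar feedback and posts payments on all arms. Single-arm and general incentives are both studied in [15], but there the agents know their utilities and the benchmark is the principal's best fixed incentive. We know of no earlier bound on the cost of limiting the number of offers in the model of [1].

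Without payments, [7] and [13] give conditions under which diverse agents explore on their own, and [14] induces exploration by controlling information. If the learner sees each agent's type and chooses the arm herself, the problem is a contextual bandit with cross-learning, which admits regret $\tilde O(\sqrt{NT})$ [5]. Myopic agents can fail when one arm's average falls while another's stays high [6], and our lower bounds use events of this kind. Our upper bound borrows two tools: small approximations of convex sets [2, 8, 9, 11], and the idea from [4] of bounding expected underestimation to avoid a logarithmic factor.

Section 2 gives the model. Section 3 presents the algorithms and their guarantees, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Problem Setting

There are $N\ge2$ arms with unknown attribute vectors $u_1,\dots,u_N$ in the Euclidean unit ball of $\mathbb R^m$, where $m\ge2$. The preference vectors $\theta_1,\theta_2,\dots$ are independent draws from a distribution $F$ on that ball. A pull of arm $i$ publicly reveals $u_i$ plus independent $\mathcal N(0,I_m)$ noise. Every arm starts with one observation.

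Let $N(i,t)$ be the number of observations of arm $i$ before time $t$, and let $u_{i,t}$ be their average. Without seeing $\theta_t$, the principal posts payments $c_{i,t}\ge0$. The agent then pulls

$$A_t\in\arg\max_i\{\theta_t\cdot u_{i,t}+c_{i,t}\},$$

with ties resolved by a fixed rule that does not use the true attributes. A *$k$-offer strategy* is a possibly randomized strategy under which at most $k$ payments are positive at each time. We assume $1\le k\le N$.

Write $i_t^*$ for a maximizer of $\theta_t\cdot u_i$. The regret and payment at time $t$ are $r(t)=\theta_t\cdot(u_{i_t^*}-u_{A_t})$ and $c(t)=c_{A_t,t}$. Their sums up to time $T$ are $R(T)$ and $C(T)$. In the lower bounds, the principal may know $F$ and all past preference vectors. Our algorithms use neither.

It is convenient to draw the observations of each arm in advance, as an infinite *tape*. Let $e_i(n)$ be the average of the first $n$ entries of tape $i$, minus $u_i$. Let $e_{i,t}=u_{i,t}-u_i$. Note that $\theta_t$ is independent of the tapes, the past, and the offers at time $t$, taken together.

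For $T\ge N$, define

$$L^*=(k^3T/N)^{\frac{m-1}{3m+1}},\qquad \Lambda=\max\{k,\min\{L^*,N\}\}.$$

Then (1) reads $\Phi=\Phi_m(N,T,k)=\sqrt{NT\Lambda/k}$, and $\Phi\le T$. The number $L^*$ is the unique solution $L$ of

$$kT\,L^{-\frac{m+1}{m-1}}=\sqrt{NTL/k}. \tag{2}$$

The left side of (2) decreases in $L$ and the right side increases. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants, whose dependence is specified in each theorem.

## 3 Algorithms and Upper Bounds

In this section, we give one algorithm for the worst case and a simpler one for instances with a gap.

### 3.1 Our Algorithms

The first algorithm groups arms by how often they have been observed. It picks a group, forms a shortlist that contains a nearly best member of the group for every possible agent, and makes offers on $k$ random arms from the shortlist.

Let $x_{i,t}$ be the projection of $u_{i,t}$ onto the unit ball. A *$\delta$-shortlist* of a nonempty set $P$ of arms is a subset $Q\subseteq P$ such that

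$$\max_{i\in Q}\theta\cdot x_{i,t}\ge\max_{i\in P}\theta\cdot x_{i,t}-\delta\qquad\text{whenever }|\theta|\le1 .$$

Lemma 1 below constructs one with at most $L$ arms and $\delta=\kappa_mL^{-2/(m-1)}$, where $\kappa_m$ depends only on $m$. We take $L=\lceil\Lambda\rceil$ and this $\delta$, except that we take $Q=P$ and $\delta=0$ when $L=N$.

Set $J=\lfloor2\log_2(T/\Phi)\rfloor$ and $\varepsilon=2^{-J/2}$, so that $\varepsilon\asymp\Phi/T$. An arm with $n$ observations has *level* $j(n)=\min\{J,\lfloor\log_2n\rfloor\}$. Put

$$b_j=\varepsilon\,2^{3(J-j)/4}\quad(0\le j<J),\qquad b_J=0 .$$

Let $\pi$ be the distribution on $\{0,\dots,J-1\}$ with $\pi_j$ proportional to $2^{-(J-j)/8}$.

> **Algorithm 1: Offers from a shortlist**
>
> For $t=1,\dots,T$:
> 1. Draw $j\sim\pi$, and let $P$ be the set of arms at level $j$. If $J=0$ or $P$ is empty, make no offer at this time.
> 2. Otherwise, compute by a fixed rule a $\delta$-shortlist $Q$ of $P$ with $|Q|\le L$.
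> 3. Choose $\min\{k,|Q|\}$ arms of $Q$ uniformly at random. On each, offer $c_{i,t}=b_j+\delta+|u_{i,t}-x_{i,t}|$.

The second algorithm takes a gap $\Delta$ as input and does not need the horizon. Let $\beta_t=10\log(2Nt)$ and $w_{i,t}=\sqrt{\beta_t/N(i,t)}$.

> **Algorithm 2: Offers with a known gap**
>
> For $t=1,2,\dots$:
> 1. Draw a uniformly random set $S_t$ of $k$ arms.
> 2. Offer $c_{i,t}=3w_{i,t}$ on each $i\in S_t$ with $w_{i,t}\ge\Delta/5$.

### 3.2 Assumptions

Algorithm 1 needs no further assumption. Its matching lower bound requires preferences to be spread out.

**Assumption 1.** *There is a constant $\Gamma$ such that $P(\operatorname{dist}(\theta,\ell)\le\rho)\le\Gamma\rho^{m-1}$ for every line $\ell$ through the origin and every $\rho>0$.*

This holds whenever $F$ has a bounded density on the unit ball or on the unit sphere. Our constant-regret results use the following assumption instead.

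**Assumption 2.** *There are $\Delta\in(0,1]$ and $p>0$ such that, almost surely, an agent's best arm has utility at least $\Delta$ above every other arm, and each arm is best with probability at least $p$.*

For comparison, [1] assumes three things, which we call *the conditions of [1]*:

- Preferences lie in a bounded part of the nonnegative orthant.
- Every arm is best with positive probability.
- For some finite $M$, conditionally on the identities of the two best arms, their utility difference is at most $y$ with probability at most $My$, for every $y>0$.

For nonnegative preferences, Assumption 2 implies these conditions with $M=1/\Delta$.

### 3.3 General Results

**Theorem 1.** *For every $F$, all attribute vectors, and $T\ge N$, Algorithm 1 satisfies*
$$\mathbb E[R(T)]+\mathbb E[C(T)]\lesssim\Phi_m(N,T,k).$$
*The constant depends only on $m$.*

**Theorem 2.** *Under Assumption 2, Algorithm 2 satisfies, for every $T$,*
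$$\mathbb E[R(T)]\lesssim\frac{N^2}{k\Delta}\log\frac N{p\Delta},\qquad \mathbb E[C(T)]\lesssim\frac N\Delta\log\frac N{p\Delta}.$$
*The constants are absolute.*

Theorem 1 rests on three lemmas. The first is a known construction of coresets [2, 9], which goes back to [8, 11]. We include its short proof.

**Lemma 1.** *For every integer $L\ge1$, every nonempty set of arms has a $\kappa_mL^{-2/(m-1)}$-shortlist of size at most $L$.*

*Proof.* Cover the sphere of radius 2 by $L$ balls of radius $\rho\lesssim L^{-1/(m-1)}$. For each center, select an arm whose point $x_{i,t}$ is nearest to it.

By scaling, it suffices to consider a unit vector $\theta$. Let $x^*$ be the best point for $\theta$, and choose $z\ge1$ so that $y^*=x^*+z\theta$ has norm 2. Let $y$ be a center within $\rho$ of $y^*$, let $x$ be the point selected for $y$, and put $d=x^*-x$. From $|y-x|\le|y-x^*|$ we get $2(y-x^*)\cdot d+|d|^2\le0$. Hence

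$$2z\,\theta\cdot d\le2\rho|d|-|d|^2\le\rho^2,$$

and so $\theta\cdot d\le\rho^2/2$. □

Next we control estimation errors. Define $Z_i=\sup_{n\ge1}\,(|e_i(n)|-b_{j(n)})_+$.

**Lemma 2.** *We have $\mathbb E Z_i\lesssim\varepsilon$ and $\mathbb E\sum_{t\le T}|e_{A_t,t}|\lesssim T\varepsilon+N/\varepsilon$.*

*Proof.* Let $\zeta_j=\sup_{n\ge2^j}|e_i(n)|$. Sample averages form a reverse martingale, so Doob's inequality gives $\mathbb E\zeta_j^4\lesssim4^{-j}=\varepsilon^44^{J-j}$. Since $(x-b)_+\le x^4/b^3$ for $x,b>0$,

$$\mathbb EZ_i\le\mathbb E\zeta_J+\sum_{j<J}\frac{\mathbb E\zeta_j^4}{b_j^3}\lesssim\varepsilon+\varepsilon\sum_{j<J}2^{-(J-j)/4}\lesssim\varepsilon .$$

An arm is pulled at most once at each value of its count. Therefore

$$\sum_{t\le T}|e_{A_t,t}|\le T\varepsilon+\sum_i\sum_{n\ge1}(|e_i(n)|-\varepsilon)_+ .$$

The $n$th summand has expectation $\lesssim\min\{n^{-1/2},n^{-2}\varepsilon^{-3}\}$. Splitting the sum at $n=\varepsilon^{-2}$ gives $O(1/\varepsilon)$ for each arm. □

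Let $U_t=\max_i\theta_t\cdot u_{i,t}$. For $j<J$, call agent $t$ *misled at level $j$* if arm $i_t^*$ has level $j$ at time $t$ and $\theta_t\cdot u_{i_t^*}>U_t+Z_{i_t^*}$.

**Lemma 3.** *The expected number of agents misled at level $j$ is at most $N2^jL/(k\pi_j)$.*

*Proof.* Condition on the tapes, the preference vectors, and the principal's random choices before time $t$. These determine whether agent $t$ is misled at level $j$. Suppose that she is.

Projection onto the ball cannot increase an estimate's error, so $|x_{i_t^*,t}-u_{i_t^*}|\le b_j+Z_{i_t^*}$. Hence $\theta_t\cdot x_{i_t^*,t}>U_t-b_j$. The shortlist for level $j$ therefore contains an arm $i$ with $\theta_t\cdot x_{i,t}>U_t-b_j-\delta$.

This arm receives an offer with probability at least $\pi_jk/L$, and then $\theta_t\cdot u_{i,t}+c_{i,t}>U_t$. In that case the agent pulls some arm that carries an offer, and all such arms have level $j$. There are at most $N2^j$ pulls at level $j$ in total. Taking expectations and summing over $t$ proves the lemma. □

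*Proof of Theorem 1.* Since $u_i$ lies in the unit ball, $|u_{i,t}-x_{i,t}|\le|e_{i,t}|$. Lemma 2 then gives

$$\mathbb E[C(T)]\le N\sum_{j<J}2^j(b_j+\delta)+\mathbb E\sum_{t\le T}|e_{A_t,t}|\lesssim T\varepsilon+\frac N\varepsilon+\frac{N\delta}{\varepsilon^2}.$$

For the regret, write

$$r(t)=(\theta_t\cdot u_{i_t^*}-U_t)+(U_t-\theta_t\cdot u_{A_t,t})+\theta_t\cdot e_{A_t,t}.$$

The second term is at most $c(t)$, and the third is at most $|e_{A_t,t}|$. The first is at most $Z_{i_t^*}$, unless the agent is misled at some level $j$, in which case it is at most $Z_{i_t^*}+b_j$. The index $i_t^*$ is independent of the tapes, so $\mathbb EZ_{i_t^*}\lesssim\varepsilon$. By Lemma 3, the additional terms $b_j$ contribute at most

$$\sum_{j<J}b_j\frac{N2^jL}{k\pi_j}\lesssim\frac{NL}{k\varepsilon}\sum_{j<J}2^{-(J-j)/8}\lesssim\frac{NL}{k\varepsilon}.$$

Since $L\ge k$, we conclude that

$$\mathbb E[R(T)]+\mathbb E[C(T)]\lesssim T\varepsilon+\frac{NL}{k\varepsilon}+\frac{N\delta}{\varepsilon^2}.$$

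The first two terms have order $\Phi$. The third vanishes if $L=N$. Otherwise $\Lambda\ge L^*$, and the third term has order $kT\Lambda^{-(m+1)/(m-1)}$, which is at most $\Phi$ by (2). □

*Proof of Theorem 2.* Let $G_t$ be the event that $|\theta_t\cdot e_{i,t}|\le w_{i,t}$ for all $i$. A Gaussian tail bound and a union bound over arms and counts give $P(G_t^c)\le(2Nt)^{-4}$. Define

$$V_t=w_{A_t,t}\,1\{w_{A_t,t}\ge\Delta/10\},\qquad V_t^*=w_{i_t^*,t}\,1\{w_{i_t^*,t}\ge\Delta/5\}.$$

On $G_t$ we have $r(t)\le w_{i_t^*,t}+4w_{A_t,t}$. A positive regret is at least $\Delta$, so

$$r(t)\le5\max\{V_t,V_t^*\}\quad\text{on }G_t. \tag{3}$$

If $G_t$ holds and $i_t^*$ receives an offer, the agent's choice implies
$$\theta_t\cdot u_{i_t^*}+2w_{i_t^*,t}\le\theta_t\cdot u_{A_t}+4w_{A_t,t}.$$
Thus

$$V_t\ge V_t^*/2\quad\text{on }G_t\cap\{i_t^*\in S_t\}. \tag{4}$$

The set $S_t$ is independent of $(G_t,i_t^*,V_t^*)$. Hence (3) and (4) give

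$$\mathbb E\,r(t)\le15(N/k)\,\mathbb EV_t+2P(G_t^c).$$

Also $c(t)\le3V_t$. It remains to show that $\sum_t\mathbb EV_t\lesssim(N/\Delta)\log(N/(p\Delta))$.

Put $n_t=100\beta_t/\Delta^2$. If $s\le t$ and $V_s>0$, the arm pulled at time $s$ has count at most $n_t$. So there are at most $Nn_t$ such times, and

$$\sum_{s\le t}V_s\le N\sum_{n\le n_t}\sqrt{\beta_t/n}\le20N\beta_t/\Delta. \tag{5}$$

Choose $t_0$ with $\log t_0\lesssim\log(N/(p\Delta))$ such that $pt/(6N)\ge2Nn_t$ for all $t\ge t_0$. Fix $t\ge t_0$ and an arm $i$. The number of times $s\in[t/2,t)$ with $i_s^*=i\in S_s$ is binomial with mean at least $pt/(3N)$. By Chernoff's bound, it is at least $2Nn_t$, except with probability at most $e^{-Nn_t/2}\le e^{-\beta_t}$.

At each such time, if $G_s$ holds, then (3) and (4) show that $A_s=i$ or $V_s>0$. The latter happens at most $Nn_t$ times. Consequently all arms have count above $n_t$ at time $t$, except with probability at most

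$$Ne^{-\beta_t}+t(Nt)^{-4}\le t^{-3}.$$

Hence $\mathbb EV_t\le\sqrt{\beta_t}\,t^{-3}$ for $t\ge t_0$. Summing this bound and applying (5) at $t_0$ completes the proof. □

## 4 Lower Bounds

In this section, we show that the regret bounds above cannot be improved by spending more, apart from constants in Theorem 1 and a logarithm in Theorem 2.

**Theorem 3.** *Let $F$ satisfy Assumption 1, and let $T\ge N$. For every $k$-offer strategy, there are attribute vectors for which*
$$\mathbb E[R(T)]\gtrsim\Phi_m(N,T,k).$$
*The constant depends only on $m$ and $F$.*

**Theorem 4.** *There is an absolute constant $c_*>0$ with the following property. Let $N$ be even and $k\le c_*N$. Suppose that either $m=2$ and $0<\Delta\le k/N^3$, or $m=N$ and $0<\Delta\le k/N$. Then there is an instance with nonnegative preferences, satisfying Assumption 2 with gap $\Delta$ and $p=1/N$, on which every $k$-offer strategy has*
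$$\mathbb E[R(T)]\ge c_*\frac{N^2}{k\Delta}\qquad\text{for all }T\ge\frac{N^2}{k\Delta^2}.$$
*This holds even if the principal knows the attribute vectors and the tapes.*

### 4.1 Worst-Case Regret

We place the arms in $L$ separated clusters, some of which hide a slightly better arm. The main difficulty is that agents explore on their own, and the principal can time her offers to exploit this. We show that, whatever the timing, many arms pass through a long stretch in which ordinary agents will not pull them for free.

We begin with the geometry. Put $s_0=(2\Gamma)^{-1/(m-1)}$, so that $P(|\theta|\ge s_0)\ge1/2$. Given $\rho\in(0,1]$ and unit vectors $v_1,\dots,v_L$, define the *core* and the *audience* of direction $l$ by

$$\Omega_l=\Big\{\theta:|\theta|\ge s_0,\ \Big|\frac\theta{|\theta|}-v_l\Big|\le\frac\rho4\Big\},\qquad H_l=\Big\{\theta:\theta\cdot v_l\ge\max_{l'}\theta\cdot v_{l'}-\rho^2\Big\}.$$

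Both are understood as subsets of the unit ball.

**Lemma 4.** *There are $\alpha>0$ and $D\ge1$, depending only on $m$ and $\Gamma$, such that for every $\rho\in(0,1]$ one can choose $L\asymp\rho^{-(m-1)}$ directions with the following properties.*

*(a) The cores are disjoint, and $\sum_lF(\Omega_l)\ge\alpha$.*

*(b) If $\theta\in\Omega_l$, then $\theta\cdot v_l\ge3s_0/4$ and $\theta\cdot(v_l-v_{l'})\ge s_0\rho^2/4$ for all $l'\ne l$. In particular, $\Omega_l\subseteq H_l$.*

*(c) $F(H_l)\le D/L$ for every $l$, and $P(|\theta|\le6\rho^2)\le D/L$.*

*(d) If $\theta\in H_l$ and $|\theta|>6\rho^2$, then $\theta\cdot v_l\ge3|\theta|/4$.*

*Proof.* Take a maximal $\rho$-separated subset of the unit sphere. It has size $L\asymp\rho^{-(m-1)}$, and every unit vector is within $\rho$ of it. The caps of radius $\rho/4$ around its points are disjoint and cover a constant fraction of the sphere. Averaging over rotations of the set shows that some rotation satisfies (a).

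Part (b) follows from the identity $x\cdot v=1-|x-v|^2/2$ for unit vectors. Indeed, $\theta/|\theta|$ is within $\rho/4$ of $v_l$ and at least $3\rho/4$ from $v_{l'}$.

The same identity gives $\max_{l'}\theta\cdot v_{l'}\ge|\theta|-\rho^2/2$. So every $\theta\in H_l$ satisfies $|\theta|-\theta\cdot v_l\le3\rho^2/2$, which proves (d). It also shows that the squared distance from $\theta$ to the line $\mathbb Rv_l$ is

$$(|\theta|-\theta\cdot v_l)(|\theta|+\theta\cdot v_l)\le3\rho^2.$$

Both claims in (c) now follow from Assumption 1. □

Fix an integer $n\ge1$, suppose that $L\le N/2$, and put

$$K=\lfloor N/L\rfloor,\qquad\gamma=\frac1{4\sqrt n},\qquad\eta=\sqrt{\frac{2m}n}.$$

Cluster $l$ consists of $K$ arms at $v_l/2$. Any remaining arms are at the origin. Independently for each cluster, with probability $1/2$ we leave it *plain*. Otherwise we choose one of its arms uniformly, call it the *winner*, and move it to $(1/2+\gamma)v_l$.

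Fix a $k$-offer strategy, and let $\bar R$ be its expected regret at time $T$ on this random instance. Write $P_l^0$ and $\mathbb E_l^0$ for probability and expectation given that cluster $l$ is plain. Write $P^i$ for probability given that arm $i$ is a winner.

Call a pull of arm $i$ in cluster $l$ *assisted* if $\theta_t\notin H_l$, or $|\theta_t|\le6\rho^2$, or $c_{i,t}>0$. Let $X_l$ count the assisted pulls in cluster $l$ up to time $T$. Put $\tau=T\min\{1,k/L\}$.

**Lemma 5.** $\sum_l\mathbb E_l^0X_l\le4\bar R/\rho^2+4D\tau$.

*Proof.* An agent outside $H_l$ who pulls an arm of a plain cluster $l$ incurs regret at least $\rho^2/2$. The expected total number of these pulls is therefore at most $2\bar R/\rho^2$.

In any other assisted pull, either $|\theta_t|\le6\rho^2$, or the agent lies in the audience of a cluster carrying an offer. Offers are made before $\theta_t$ is drawn. By Lemma 4(c), this event has probability at most $\min\{1,(k+1)D/L\}$ at each time. Hence

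$$\sum_l\mathbb E\big[X_l\,1\{l\text{ is plain}\}\big]\le2\bar R/\rho^2+2D\tau .$$

Each cluster is plain with probability $1/2$, which gives the result. □

For an arm $i$ in cluster $l$, let $y_i(s)$ be the average of its first $s$ tape entries, minus $v_l/2$. We use three terms:

- The arm is a *candidate* if $|y_i(n)|\le\eta$.
- It *dips* if it is a candidate and $|y_i(s)+5\eta v_l|\le\eta$ for all $2n\le s\le3n$.
- It is *stuck* if it dips and $N(i,T+1)<3n$.

**Lemma 6.** *There are $q,\lambda>0$, depending only on $m$, such that for every cluster $l$,*
$$\frac1K\sum_{i\text{ in cluster }l}P^i(i\text{ is stuck})\ge\lambda\Big(q-\frac2K-\frac{\mathbb E_l^0X_l}{Kn}\Big).$$

*Proof.* We first work under $P_l^0$. The sequence $(s\,y_i(s))_s$ has the law of $(\sqrt n\,B(s/n))_s$, where $B$ is standard Brownian motion in $\mathbb R^m$. So arm $i$ dips with probability at least

$$q=P\Big(|B(1)|\le\sqrt{2m},\ \ \big|B(x)/x+5\sqrt{2m}\,v_l\big|\le\sqrt{2m}\ \text{ for all }x\in[2,3]\Big).$$

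This is positive because Wiener measure has full support. By rotation invariance it depends only on $m$.

We next bound the number of arms that dip and reach $3n$ observations. Rank the candidates in the cluster by the time at which they reach $n$ observations, breaking ties by index. Generate the process so that the candidate of rank $j$ takes all its later noise from a reserve sequence $\xi_1^j,\xi_2^j,\dots$ of independent standard Gaussian vectors. Every pull still uses fresh noise, so the law of the observed history is unchanged. Both $X_l$ and the number we are bounding are functions of that history.

Call reserve sequence $j$ *steady* if $|\xi_1^j+\dots+\xi_s^j|\le\eta(n+s)$ for all $s$. By the Hájek–Rényi inequality, it fails to be steady with probability at most

$$\sum_{s\ge1}\frac m{\eta^2(n+s)^2}\le\frac m{\eta^2n}=\frac12 .$$

The first steady index $\nu$ thus has mean at most 2. If a candidate of rank $\nu$ exists, its average stays within $2\eta$ of $v_l/2$ from its $n$th observation onward.

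Consider a dipping arm of rank greater than $\nu$, at a time when its count $s$ lies in $[2n,3n)$. For any $\theta\in H_l$ with $|\theta|>6\rho^2$, Lemma 4(d) gives

$$\theta\cdot y_i(s)\le\Big(-\frac{15}4+1\Big)\eta|\theta|<-2\eta|\theta| .$$

Unless arm $i$ carries an offer, such an agent strictly prefers the candidate of rank $\nu$. So every pull of arm $i$ in this range of counts is assisted. It follows that at most $\nu+X_l/n$ arms dip and reach $3n$ observations. Therefore

$$\sum_iP_l^0(i\text{ is stuck})\ge Kq-2-\mathbb E_l^0X_l/n .$$

Finally, we change measure. The laws $P^i$ and $P_l^0$ differ only in the distribution of tape $i$. The event that $i$ is stuck depends on that tape only through its first $3n$ entries. On this event $|y_i(3n)|\le6\eta$, so the likelihood ratio of those entries is

$$\exp\Big(3n\gamma\,v_l\cdot y_i(3n)-\tfrac32n\gamma^2\Big)\ge\exp(-5\sqrt{2m}-1)=:\lambda .$$

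Hence $P^i(i\text{ is stuck})\ge\lambda P_l^0(i\text{ is stuck})$. □

*Proof of Theorem 3.* Suppose that $i$ is the winner of cluster $l$. By Lemma 4(b), an agent in $\Omega_l$ who pulls any other arm loses at least

$$g=s_0\min\{3\gamma/4,\ \rho^2/8\}.$$

The event $\{N(i,t)<3n\}$ is independent of $\theta_t$, and it contains the event that $i$ is stuck. At most $3n$ agents pull $i$ while it holds. So under $P^i$, the expected number of agents in $\Omega_l$ who miss the winner is at least
$$TF(\Omega_l)P^i(i\text{ is stuck})-3n.$$

Assume $K\ge4/q$. We average over winners, sum over the disjoint cores, and apply Lemmas 5 and 6. Since $F(\Omega_l)/K\le D/(LK)\le2D/N$, we obtain

$$\bar R\ge\frac g2\left[\lambda T\left(\frac{\alpha q}2-\frac{8D\bar R}{\rho^2Nn}-\frac{8D^2\tau}{Nn}\right)-3nL\right]. \tag{6}$$

Set $n=\lceil64D^2\tau/(\alpha qN)\rceil$. Then $8D^2\tau/(Nn)\le\alpha q/8$, and $n\lesssim T/N$. So there is a constant $c_0\in(0,1/2]$ such that $L\le c_0N$ implies both $K\ge4/q$ and $3nL\le\lambda\alpha qT/8$.

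For such $L$, either $8D\bar R/(\rho^2Nn)>\alpha q/8$, or (6) gives $\bar R\ge\lambda\alpha q\,gT/16$. Using $Nn\lesssim T$, in both cases we have

$$\bar R\gtrsim\min\{\rho^2Nn,\ T/\sqrt n\}. \tag{7}$$

It remains to choose $\rho$. First let $N\ge N_0$, for a sufficiently large constant $N_0$.

- If $k\le L^*$, then $k\le\Lambda\le\min\{L^*,N\}$. Take $\rho=\min\{1,(a_0\Lambda)^{-1/(m-1)}\}$, with $a_0$ a constant small enough that $L\le c_0N$. Then $L\asymp\Lambda$. Since $kT/(N\Lambda)=(T/\Phi)^2\ge1$, we have $n\asymp(T/\Phi)^2$. Thus $T/\sqrt n\asymp\Phi$, and $\rho^2Nn\asymp kT\Lambda^{-(m+1)/(m-1)}\ge\Phi$ by (2).
- If $k>L^*$, then $\Phi=\sqrt{NT}$. Take $\rho=1$, so that $L\asymp1$ and $n\asymp T/N$. The right side of (7) then has order $\sqrt{NT}$.

In either case $\bar R\gtrsim\Phi$, so some instance in the family has regret $\gtrsim\Phi$.

If $N<N_0$, then $\Phi\lesssim\sqrt T$, and the standard two-point argument suffices. Choose a unit vector $v$ with $\mathbb E|\theta\cdot v|>0$. Put $u_1=\pm v/(2\sqrt T)$, and put all other arms at the origin. By Pinsker's inequality, the two laws of the first $T$ entries of tape 1 are within total variation distance $1/2$. Given $\theta_t$ with $\theta_t\cdot v\ne0$, the probabilities of a wrong choice under the two signs therefore sum to at least $1/2$. Each wrong choice costs $|\theta_t\cdot v|/(2\sqrt T)$. So the two expected regrets sum to at least $\sqrt T\,\mathbb E|\theta\cdot v|/4$. □

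The limit on offers was used only in Lemma 5. Theorem 3 therefore also holds for strategies that make at most $kT$ offers in total, in expectation, on every instance.

The instances above contain arms that are nobody's best. One extra attribute removes this feature.

**Corollary 1.** *For $T\ge N$, there are a preference distribution and a finite family of instances in dimension $m+1$, all satisfying the conditions of [1], on which every $k$-offer strategy has worst-case regret $\gtrsim\Phi_m(N,T,k)$. The constant depends only on $m$. The values of $p$ and $M$ may depend on $N$, $T$ and $k$.*

*Proof.* Let $F$ be uniform on $[0,m^{-1/2}]^m$. The proof of Theorem 3 uses a finite family of instances, all with attribute vectors of norm at most $3/4$.

Take a small $\omega>0$. In each instance, move the arms by at most $\omega$ to make them distinct. Then replace each $u$ by $(u,-\omega|u+2\mathbf 1|^2)$, where $\mathbf 1$ is the all-ones vector. With probability $1-\omega$, draw the preference as $(\theta,0)$ with $\theta\sim F$. Otherwise draw it uniformly from $[0,(m+1)^{-1/2}]^{m+1}$.

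For the positive direction $(2\omega(u+2\mathbf 1),1)$, the utility of the lifted arm $u'$ equals a constant minus $\omega|u'-u|^2$. So each arm is uniquely best on an open cone of positive probability. Every utility difference has a bounded density, which gives a finite $M$.

As $\omega\to0$, the joint law of the first $T$ preferences and the first $T$ entries of each tape converges in total variation. Its limit is the original model, with an added coordinate of pure noise that agents ignore and the principal could simulate. Utilities converge uniformly. Hence expected regrets converge uniformly over strategies, and a small enough $\omega$ preserves half of the lower bound. □

### 4.2 Instances with a Gap

In Theorem 4 the principal has nothing to learn. Regret arises because the agents' averages must be corrected, and few offers can correct them only slowly or at high regret.

*Proof of Theorem 4.* We use $N$ equally likely unit preference vectors $\theta^1,\dots,\theta^N$, which we call types. Arm $i$ will be best for type $i$. Group the indices into pairs $(a,b)=(2l-1,2l)$. Put $\mu=1/(2N^2)$ in the case $m=2$, and $\mu=1/2$ in the case $m=N$. Taking $c_*\le1/2$, in both cases we have $\Delta\le2\mu k/N\le\mu$.

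We arrange the following for every pair:

1. Type $a$ loses at least $\mu$ on every arm other than $a$.
2. Every type other than $b$ loses at least $\mu$ on arm $b$.
3. Type $b$ loses exactly $\Delta$ on arm $a$, and at least $\Delta$ on every arm other than $b$.

For $m=N$, let the types be the standard basis vectors, and set $u_a=(\theta^a+\theta^b)/2$ and $u_b=(1/2+\Delta)\theta^b$. The three properties are immediate.

For $m=2$, let $\phi=\pi/(2N)$ and $\theta^i=(\cos i\phi,\sin i\phi)$. Set $u_a=\theta^a$ and $u_b=(\cos\phi+\Delta)\theta^b$. The three properties, and the bound $|u_b|\le1$, follow from
$$\cos\phi-\cos2\phi\ge1-\cos\phi\ge\mu .$$

Let $n=\lceil\Delta^{-2}\rceil$, so that $\Delta<2/\sqrt n$. For each pair, let $\mathcal E_b$ be the event that

$$\theta^b\cdot e_a(s)\ge-\frac2{\sqrt n}\ \ \text{for all }s\ge n,\qquad\theta^b\cdot e_b(s)\le-\frac4{\sqrt n}\ \ \text{for all }n\le s\le5n .$$

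The two requirements are independent. The first has probability at least $3/4$, by the maximal inequality for reverse martingales. The second has probability at least that of a standard Brownian motion staying below $-4x$ for all $x\in[1,5]$. So the events $\mathcal E_b$ have a common probability $h$, which is at least an absolute constant $h_0>0$.

Take $c_*=h_0^2/160$, and put

$$Y=hnN/2,\qquad T_0=\lfloor YN/k\rfloor,\qquad\bar R=\mathbb E[R(T_0)].$$

Then $hnN^2/(4k)\le T_0\le N^2/(k\Delta^2)$. Regret is nondecreasing in time, so it suffices to bound $\bar R$. If $\bar R>\mu Y/2$, then $\mu\ge\Delta N/(2k)$ gives $\bar R\ge hN^2/(8k\Delta)$, and we are done. Assume from now on that $\bar R\le\mu Y/2$.

On $\mathcal E_b$, suppose that arm $b$ has count in $[n,5n)$ and arm $a$ has count at least $n$. Then type $b$ estimates arm $a$ to be strictly better than arm $b$. So on $\mathcal E_b$, each pull of $b$ at a count in $[n,5n)$ belongs to one of three classes. We bound the expected size of each class up to time $T_0$, summed over pairs.

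- *The agent is not of type $b$.* By property 2, these pulls contribute at most $\bar R/\mu$.
- *The agent is of type $b$, and arm $b$ carries an offer.* At each time, the agent's own arm carries an offer with probability at most $k/N$. These pulls contribute at most $kT_0/N\le Y$.
- *The agent is of type $b$, and $N(a,t)<n$.* The event $\mathcal E_b\cap\{N(a,t)<n\}$ is independent of $\theta_t$. So types $a$ and $b$ arrive equally often during it, in expectation. At most $n$ of those type-$a$ agents pull arm $a$, and each of the others loses at least $\mu$. These pulls contribute at most $Y+\bar R/\mu$.

Arm $b$ needs $4n$ pulls to cross this range of counts. Hence

$$4n\sum_bP\big(\mathcal E_b,\ N(b,T_0+1)\ge5n\big)\le2Y+2\bar R/\mu\le3Y .$$

Since $\sum_bP(\mathcal E_b)=hN/2$, it follows that $\sum_bP(N(b,T_0+1)<5n)\ge hN/8$.

In expectation, therefore, at least $hT_0/8$ agents of even type arrive while their best arm has count below $5n$. At most $5nN/2$ of them pull that arm, and each of the others loses at least $\Delta$. Using $k\le h^2N/160$, we get

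$$\bar R\ge\Delta\Big(\frac{h^2nN^2}{32k}-\frac{5nN}2\Big)\ge\frac{\Delta h^2nN^2}{64k}\ge c_*\frac{N^2}{k\Delta}.$$
□

## 5 Conclusion

We have determined the minimax regret of incentivized exploration with $k$ simultaneous offers, up to constants, for every fixed dimension $m\ge2$ and every preference distribution satisfying Assumption 1. For single-offer strategies, which include both algorithms of [1], the rate is $\min\{N^{(m+1)/(3m+1)}T^{2m/(3m+1)},N\sqrt T\}$, whatever the budget. We have also given instances with a small gap $\Delta$, satisfying the conditions of [1], on which one offer forces regret of order $N^2/\Delta$, while unrestricted offers achieve $O((N/\Delta)\log(N/\Delta))$. Our lower bounds concern regret only. The least payment needed to attain these rates remains open.
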